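# On the Largest Cell of the Nearest Neighbor Partition

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sample of $n$ independent points from a nonatomic probability measure $\mu$ divides Euclidean space $\mathbb R^d$ into nearest neighbor cells. Let $W_n$ be the largest $\mu$-measure of a cell. Devroye's proof that the conditional probability of error of the nearest neighbor rule converges rests on the fact that $W_n\to0$. We show that for *all* nonatomic $\mu$, the lower and upper limits of $(nW_n-\log n)/\log\log n$ are almost surely at most $2d-1$ and $2d+1$. We construct a $\mu$ that attains both values.

We also show that *no* nonatomic $\mu$ improves on the order $\log n/n$. Almost surely, the lower limit of $nW_n/\log n$ is at least a positive constant depending only on $d$, and the upper limit is at least $2^{-d}$. The constant $2^{-d}$ is attained as well.

*Index Terms*—Distribution-free bounds, law of the iterated logarithm, nearest neighbor rule, singular measures, Voronoi cells.

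## I. Introduction

Let $X_1,X_2,\dots$ be independent random vectors with a common nonatomic distribution $\mu$ on $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm. The cell $A_{in}$ is the set of all $x$ whose nearest neighbor among $X_1,\dots,X_n$ is $X_i$. Ties go to the smallest index, although nothing below depends on this choice. The nearest neighbor rule gives all of $A_{in}$ the label of $X_i$, so

$$W_n=\max_{1\le i\le n}\mu(A_{in})$$

is the largest share of the decisions that is controlled by one observation.

Following an argument of Wagner [14], Devroye [2, Lemma 2] showed that

$$W_n\to0\ \text{ a.s.}\qquad\text{and}\qquad E\{W_n\}\to0 \tag{1}$$

for every nonatomic $\mu$. This is the step in [2] that controls the label noise, and so leads from the convergence of the mean probability of error to that of the conditional probability of error.

More is known when $\mu$ has a density. The measure of a single cell was studied by Devroye, Györfi, Lugosi, and Walk [4] and by Gibbs and Chen [6]. Upper bounds of order $\log n/n$ for $W_n$ are given in [8], [9] for uniform or similarly regular densities. For the largest measure of a nearest neighbor *ball*, Györfi, Henze, and Walk [7] obtained a tail bound at the level $(\log n+O(1))/n$ that does not depend on the density. For general $\mu$, the usual tool is the covering of $\mathbb R^d$ by narrow cones, due to Fritz [5] and Stone [13]. The number of cones is exponential in $d$.

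In this note we determine how far (1) can be improved when nothing is assumed about $\mu$ except the absence of atoms. The order of $W_n$ is always $\log n/n$. The worst case is found to second order, and it is governed by the number $2d$ rather than by the number of cones.

We write $S_{x,r}$ for the closed ball with center $x$ and radius $r$, and put

$$\Delta_n=\frac{nW_n-\log n}{\log\log n}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and on the fixed parameters $\beta,\epsilon$, where these occur.

## II. The Basic Inequality

*Theorem 1:* For all nonatomic $\mu$, all $n\ge2$ and all $t\ge1$,

$$P\{(n-1)\mu(A_{1n})\ge t\mid X_1\}\le C\,t^{2d-1}e^{-t}, \tag{2}$$

where $C$ depends only on $d$. Furthermore,

$$\liminf_{n\to\infty}\Delta_n\le 2d-1,\qquad \limsup_{n\to\infty}\Delta_n\le 2d+1\qquad\text{a.s.} \tag{3}$$

*Proof:* We begin with a counting bound. Let $Y_1,\dots,Y_m$ be independent with distribution $\mu$. Fix disjoint Borel sets $D_1,\dots,D_p$ and a positive Borel function $g$ on their union. The set

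$$U=\bigcup_{i=1}^p\{y\in D_i:\ g(y)<g(Y_l)\text{ for all }Y_l\in D_i\}$$

contains no $Y_l$. We claim that

$$P\{m\mu(U)\ge t\}\le e^p\,t^{p-1}e^{-t},\qquad t\ge1. \tag{4}$$

This is trivial for $t<p$, so let $k=\lceil t\rceil-p\ge0$. Put $D_i(0)=\emptyset$. For integers $1\le j<m\mu(D_i)$, let $D_i(j)$ be the smallest set of the form $D_i\cap\{g\le s\}$ with measure at least $j/m$. These sets are not random, and $D_i(j)\subseteq U$ whenever $j<m\mu(U\cap D_i)$.

Hence, if $m\mu(U)\ge t$, there are nonnegative integers $k_1,\dots,k_p$ with sum $k$ such that $\bigcup_iD_i(k_i)$ contains no $Y_l$. Each such union is missed with probability at most $e^{-k}$, and there are at most $(k+1)^{p-1}\le t^{p-1}$ of them. This proves (4).

Next, place a nucleus at the origin and consider its cell

$$Q=\{y\ne0:\ \|y\|\le\|y-Y_l\|\text{ for all }l\}.$$

We will show that $Q\subseteq U$ for one of a bounded number of choices of $(D_1,\dots,D_{2d},g)$.

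At most $2d$ nonzero vectors in $\mathbb R^d$ can have pairwise nonpositive inner products [12]. (Project onto the orthogonal complement of one of them. At most two vectors vanish, the inner products of the others remain nonpositive, and induction applies.) By compactness, there is a $\kappa\in(0,1/4]$ such that among any $2d+1$ unit vectors, two have inner product greater than $3\kappa$.

Partition the unit sphere into finitely many Borel sets of diameter at most $\kappa$. Let $\Gamma_1,\dots,\Gamma_\gamma$ be the cones they generate, with the origin removed, and pick unit vectors $u_j\in\Gamma_j$. Call $\Gamma_i$ and $\Gamma_j$ *adjacent* if $\langle u_i,u_j\rangle>3\kappa$. Every cone is adjacent to itself. The cosine of the angle between two vectors is at least $3/4$ if they lie in the same cone, and at least $\kappa$ if they lie in adjacent cones.

Let $R_j=\min\{\|Y_l\|:Y_l\in\Gamma_j\}$, with $\min\emptyset=\infty$. For $y\in Q$ we have $2\langle y,Y_l\rangle\le\|Y_l\|^2$ for all $l$. Thus every $y\in Q\cap\Gamma_j$ satisfies

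$$\|y\|\le\tfrac23R_j,\qquad\qquad \|y\|\le \frac{R_i}{2\kappa}\quad\text{for all }\Gamma_i\text{ adjacent to }\Gamma_j. \tag{5}$$

Choose a cone with the smallest $R_j$, call it a *leader*, and let $D_1$ be the union of the cones adjacent to it. Repeat this among the remaining cones to obtain $D_2$, and so on. The leaders are pairwise nonadjacent, so there are at most $2d$ groups. Any unused $D_i$ is empty.

Fix an integer $H$ with $(3/2)^H>1/(2\kappa)$. Suppose that $\Gamma_j$ belongs to a group whose leader has $R$-value $\rho<\infty$. Then $\rho\le R_j$. Let $h_j$ be the largest $h\in\{0,\dots,H\}$ with $(3/2)^h\rho\le R_j$, and define

$$g(y)=(3/2)^{-h_j}\|y\|,\qquad y\in\Gamma_j.$$

Every $Y_l\in\Gamma_j$ has $g(Y_l)\ge\rho$. Every $y\in Q\cap\Gamma_j$ has $g(y)<\rho$, by the first inequality of (5) if $h_j<H$ and by the second if $h_j=H$. A group with $\rho=\infty$ contains no $Y_l$, and there we take $h_j=0$. In all cases, $Q\subseteq U$.

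There are at most $(2d(H+1))^\gamma$ possible choices of the groups and the exponents $h_j$. Applying (4) to each fixed choice gives

$$P\{m\mu(Q)\ge t\}\le C\,t^{2d-1}e^{-t},\qquad t\geq 1. \tag{6}$$

The origin was arbitrary, so (2) follows.

By (2) and the union bound, $P\{\Delta_n\ge\beta\}\to0$ for every $\beta>2d-1$. This gives the first part of (3).

For the second part we use a subsequence familiar from the study of maximal spacings [3]. Put $n_k=\lceil e^{\sqrt k}\rceil$ and $m=n_k-1$. Let $Q_{ik}$ be the cell of $X_i$ with respect to the first $m$ other points of the sequence. Then $A_{in}\setminus\{X_i\}\subseteq Q_{ik}$ whenever $n\ge n_k$ and $i\le n$.

Since $n_{k+1}/m=1+(1+o(1))/(2\sqrt k)$, for large $k$ the occurrence of $\Delta_n\ge\beta$ for some $n\in[n_k,n_{k+1}]$ implies

$$\max_{i\le n_{k+1}}m\mu(Q_{ik})\ge\log n_k+\beta\log\log n_k-1.$$

By (6), this has probability $O(k^{(2d-1-\beta)/2})$, which is summable when $\beta>2d+1$. The Borel–Cantelli lemma completes the proof. ∎

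*Remark 1:* The cones of [5], [13], used in (4) with $g(y)=\|y\|$, give (2) and (3) with the number of cones in place of $2d$. The gain comes from the grouping. Within a group, a single free radius and finitely many discrete choices describe an empty set that contains that part of the cell.

*Remark 2:* The proof of (6) does not require $\mu$ to be nonatomic. For an *arbitrary* $\mu$, Theorem 1 therefore holds with $A_{in}$ replaced by $A_{in}\setminus\{X_i\}$. In particular, it applies to the nonatomic parts of the cells considered in [2, Remark 7].

## III. Lower Bounds for the Largest Cell

Neither constant in (3) can be lowered, and one distribution shows this for both.

*Theorem 2:* For every $d\ge1$ there is a nonatomic probability measure $\mu$ on $\mathbb R^d$ for which

$$\liminf_{n\to\infty}\Delta_n=2d-1,\qquad\limsup_{n\to\infty}\Delta_n=2d+1\qquad\text{a.s.}$$

In particular, $nW_n/\log n\to1$ a.s. for this $\mu$.

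*Note:* Laws of this form are known for maximal spacings of uniform points on an interval; see Devroye [3] and Deheuvels and Devroye [1]. In those terms, the worst cell in $\mathbb R^d$ behaves like a union of $2d$ consecutive spacings. The measure in Theorem 2 is singular. It is arranged so that a cell can fill $2d$ empty arms, whose lengths vary independently.

One might hope that some other singular measure has cells of nearly equal size, at least along a subsequence of sample sizes. This is impossible.

*Theorem 3:* For all nonatomic $\mu$ on $\mathbb R^d$,

$$\liminf_{n\to\infty}\frac{nW_n}{\log n}\ge c_d\qquad\text{a.s.}, \tag{7}$$

where $c_1=1/2$ and $c_d=65^{-d}/11$ for $d\ge2$, and

$$\limsup_{n\to\infty}\frac{nW_n}{\log n}\ge2^{-d}\qquad\text{a.s.} \tag{8}$$

If $\mu$ has a density proportional to $e^{-\|x\|}$, then $nW_n/\log n\to2^{-d}$ a.s.

*Note:* The factor $2^d$ is familiar from large cells of the homogeneous Poisson–Voronoi tessellation [10], so its appearance for a regular density is expected. What is new in Theorem 3 is that (7) and (8) hold for all nonatomic measures.

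*Remark 3:* Together, the theorems give

$$2^{-d}\le\limsup_{n\to\infty}\frac{nW_n}{\log n}\le1\qquad\text{a.s.}$$

for all nonatomic $\mu$, and both ends are attained in every dimension. The constant in (7) is best possible for $d=1$. For $d\ge2$ we have not found the best constant in (7). It lies between $65^{-d}/11$ and $2^{-d}$.

*Remark 4:* Applying Fatou's lemma to (7), and integrating the union bound obtained from (2), we get

$$(c_d-o(1))\log n\le nE\{W_n\}\le\log n+(2d-1)\log\log n+O(1).$$

Thus the second statement of (1) also has the exact order $\log n/n$. The exponent $2d-1$ in (2) cannot be lowered, since a smaller one would contradict Theorem 2.

*Remark 5:* Attach binary labels $\theta_i$ to the $X_i$, and let $\eta(x)=P\{\theta_1=1\mid X_1=x\}$. Reversing $\theta_i$ changes the conditional probability of error of the nearest neighbor rule by $|\int_{A_{in}}(1-2\eta)\,d\mu|$ in absolute value. The largest effect of one label is therefore at most $W_n$. When $\eta$ is a constant $p\neq1/2$, it equals $|1-2p|W_n$, and so has the order $\log n/n$ for every nonatomic $\mu$.

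## IV. Lemmas Needed for Theorems 2 and 3

The lemmas of this section describe configurations that produce a large cell. They are proved in the Appendix, followed by the two theorems.

Let $e$ range over the $2d$ signed coordinate vectors. An *$(L,w)$-star* is a union $K$ of disjoint Borel sets $K_{e,l}$, $1\le l\le L$, each of measure $w$, with two properties.

(a) The diameter of $K$ is smaller than the distance from $K$ to $\operatorname{support}(\mu)\setminus K$.

(b) Let $y\in K_{e,l}$, $v\in K_{e',l'}$ and $z\in K_{e'',l''}$. If $l''<l'$, and either $e'\ne e$ or $l'>l$, then $\|y-z\|<\|y-v\|$.

Property (b) says that a point on one arm cannot take any part of another arm away from a nucleus of smaller index $l''$.

*Lemma 1:* There is a nonatomic $\mu$ with the following property. For all large $T$, with $\lambda=\log T$, there are an integer $L\in[2\lambda,4\lambda)$, a number $w\in[1/T,2/T]$, and at least $cT/(\lambda\log^3\lambda)$ disjoint $(L,w)$-stars.

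To make disjoint stars independent, we let $X_1,X_2,\dots$ arrive at the times of an independent Poisson process $N(u)$ of rate one.

*Lemma 2:* Fix $\beta\ge0$. Let $T$ be large, $t=\lambda+\beta\log\lambda$, and $0\le\tau\le T/2$. For each star in Lemma 1 there are events $F,F'$, determined by the arrivals in that star up to time $2T$, such that

- on $F$, $\;uW_{N(u)}\ge t$ for all $u\in[T,(1+1/\lambda)T]$;
- on $F'$, $\;uW_{N(u)}\ge t$ for some $u\in[T,2T]$.

Given that the star has received no point up to time $\tau$, their probabilities are at least $c\lambda^{2d}e^{-t}$ and $c\lambda^{2d+1}e^{-t}$, respectively.

For Theorem 3 we need configurations that are present in every nonatomic measure. A *trap* is a triple $(Z,G,V)$ of Borel sets such that

$$Z\subseteq V,\qquad S_{y,\|y-z\|}\subseteq V\quad\text{for all }y\in G,\ z\in Z.$$

If $V$ contains exactly one sample point and that point lies in $Z$, then its cell contains $G$. Traps are called *disjoint* when their sets $V$ are disjoint.

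*Lemma 3:* For any finite family of disjoint traps $(Z_j,G_j,V_j)$ with $\mu(G_j)\ge v$ for all $j$,

$$P\{W_n<v\}\le e\sqrt n\,\exp\Big(-\sum_jn\mu(Z_j)e^{-n\mu(V_j)}\Big). \tag{9}$$

*Lemma 4:* Let $\mu$ be nonatomic and $0<h<1$. There are at least $1/(8\sqrt h)$ disjoint traps, each with

$$\mu(V)\le5h,\qquad\mu(Z)\ge65^{-d}h,\qquad\mu(G)\ge65^{-d}h.$$

*Lemma 5:* Let $\mu$ be nonatomic and $0<\epsilon<1/2$. For infinitely many $j$ there is a finite family of disjoint traps, each with

$$(1-\epsilon)^{j+1}<\mu(V)\le(1-\epsilon)^j,\qquad\mu(G)\ge(1-\epsilon)^{d+1}2^{-d}\mu(V),$$

whose sets $Z$ have total measure at least $c/j^2$.

Lemma 4 works at every scale and leads to (7). Lemma 5 gives the sharp ratio at infinitely many scales and leads to (8).

## Appendix

*Proof of Lemma 1:* Fix $L=2^k$, $k\ge1$. Put $r_L=1$ and $r_{l-1}=r_l^2/4$. We first check (b) for the points $y=r_le$, $v=r_{l'}e'$, $z=r_{l''}e''$. If $e'\ne e$, then $\langle e,e'\rangle\le0$, and

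$$\|y-z\|^2\le r_l^2+3r_{l''}\le r_l^2+\tfrac34r_{l'}^2<r_l^2+r_{l'}^2\le\|y-v\|^2.$$

If $e'=e$ and $l'>l$, then $r_l,r_{l''}\le r_{l'}/4$, so

$$\|y-z\|\le \tfrac12r_{l'}<\tfrac34r_{l'}\le\|y-v\|.$$

These are finitely many strict inequalities. Choose $\delta\in(0,1/2)$, depending on $k$ and $d$, so small that (b) holds for the $2dL$ balls $S_{r_le,2\delta}$ and that these balls are more than $4\delta$ apart.

Let $\nu_k$ be the distribution of $\sum_{h\ge0}\delta^h\xi_h$, where the $\xi_h$ are independent and uniform on the $2dL$ points $r_le$. This measure is nonatomic and supported in $S_{0,2}$. Fixing $\xi_0,\dots,\xi_{h-1}$ defines a piece of generation $h$ of its support. Such a piece has diameter at most $4\delta^h$, and it is more than $4\delta^h$ away from the other pieces of that generation. Its $2dL$ subpieces make it a star.

For every $k\ge1$ and every integer $a$ with $1\le2^a\le2d\,2^k$, take $2^a$ translates of $\nu_k$, each with weight $c_0k^{-3}2^{-a}$. Place all the translates so that their centers are at least $10$ apart. There are $O(k)$ values of $a$ for each $k$, so $c_0$ can be chosen to make the total weight one. Let $\mu$ be the resulting measure.

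For given $k,a,h$, the pieces of generation $h$ are disjoint $(L,w)$-stars of total measure $c_0k^{-3}$, where

$$w=c_0k^{-3}2^{-a}(2dL)^{-h-1}.$$

For fixed $k$, these values of $w$ decrease from $c_0k^{-3}/(2dL)$ to zero, and consecutive values differ by a factor of at most two.

Given a large $T$, choose $L=2^k\in[2\lambda,4\lambda)$. Then $k=O(\log\lambda)$, and one of the values of $w$ lies in $[1/T,2/T]$. The number of corresponding stars is $c_0k^{-3}/(2dLw)\ge cT/(\lambda\log^3\lambda)$. ∎

*Proof of Lemma 2:* Put $q=\lfloor\lambda/(8d)\rfloor$ and $Z=\bigcup_e\bigcup_{l\le q}K_{e,l}$. For an integer vector $a=(a_e)$ with $q\le a_e<L$, put

$$V_a=\bigcup_e\bigcup_{l\le a_e}K_{e,l},\qquad|a|=\sum_ea_e.$$

For $s\in[T,2T]$, let $F(a,s)$ be the event that

- exactly one point arrives in $Z$ by time $T$;
- no other point arrives in $V_a$ by time $s$;
- each of the $2d$ sets $K_{e,a_e+1}$ receives a point by time $T$.

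By (a) and (b), on this event the cell of the point in $Z$ contains $V_a$ at all times $u\in[T,s]$. Hence $W_{N(u)}\ge w|a|$ for these $u$.

Events with different vectors $a$ are disjoint, whatever the values of $s$. Indeed, $a_e+1$ is the first $l>q$ for which $K_{e,l}$ is occupied at time $T$. Given that the star is empty at time $\tau$, the probability of $F(a,s)$ is

$$2dqw(T-\tau)\,e^{-(s-\tau)w|a|}\big(1-e^{-w(T-\tau)}\big)^{2d}\ \ge\ c\lambda e^{-sw|a|}. \tag{10}$$

Let $b=t/(wT)$, so that $\lambda/2\le b\le t$. For large $T$ we have $\lceil b\rceil<L$.

To define $F$, take $s=(1+1/\lambda)T$ and form the union of $F(a,s)$ over all $a$ with $a_e\ge q$ and $|a|=\lceil b\rceil$. Since $b-2dq\ge\lambda/4$, there are at least $c\lambda^{2d-1}$ such vectors. Each satisfies $Tw|a|\ge t$ and $sw|a|\le t+4$. The assertions about $F$ now follow from (10).

To define $F'$, form the union over all $a$ with $b/(4d)\le a_e\le b/(2d)$, taking $s=Tb/|a|\in[T,2T]$. There are at least $c\lambda^{2d}$ such vectors. Each satisfies $q\le a_e<L$ and $sw|a|=t$, so (10) applies again. ∎

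*Proof of Lemma 3:* We use the standard comparison with a sample whose size is Poisson with mean $n$. For that sample, the events "$V_j$ contains exactly one point, and it lies in $Z_j$" are independent, with probabilities $n\mu(Z_j)e^{-n\mu(V_j)}$. The exponential in (9) thus bounds the probability that none occurs. Now condition on the sample size being $n$, an event of probability at least $1/(e\sqrt n)$. ∎

*Proof of Lemma 4:* We will find either many separate balls that can serve as traps, or many concentric annuli that can. We use the volume bound that any subset of a ball of radius $R$ can be covered by at most $(1+2R/r)^d$ balls of radius $r$ centered in that subset.

Put $v=65^{-d}h$. Call $S_{x,r}$ *heavy* if $r$ is an integer power of $2$ and $\mu(S_{x,r})\ge v$. Since $\mu$ is nonatomic, $\sup_x\mu(S_{x,r})\to0$ as $r\to0$, so the radii of heavy balls are bounded away from zero. Call a heavy ball *balanced* if $\mu(S_{x,3r})\le13^dv$. A balanced ball gives a trap $(S_{x,r},S_{x,r},S_{x,3r})$ of the required kind.

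If $S_{x,r}$ is heavy but not balanced, a covering of $S_{x,3r}$ produces a heavy ball of radius $r/2$ whose center is within $3r$ of $x$. This step can be repeated only finitely often. Thus every heavy $S_{x,r}$ leads to a balanced $S_{x',r'}$ with

$$\|x'-x\|\le6(r-r').$$

Select balanced balls successively, each time taking one of smallest radius whose concentric triple is disjoint from the triples already selected. The procedure stops after at most $1/v$ steps. Let $O$ be the set of selected centers and $J=|O|\ge1$. The triple of any balanced $S_{x',r'}$ meets the triple of a selected ball of radius at most $r'$, so $\operatorname{dist}(x',O)\le6r'$. Consequently,

$$S_{x,r}\text{ is heavy}\quad\Longrightarrow\quad\operatorname{dist}(x,O)\le6r. \tag{11}$$

If $J\ge1/(8\sqrt h)$, we are done. Assume the contrary. Some member of $O$ is a nearest member of $O$ for all points of a set $B$ with $\mu(B)\ge1/J$. Take that member as the origin. For integers $j$, define

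$$\Sigma_j=\{y:2^j\le\|y\|<2^{j+1}\},\qquad\Sigma_j'=\{y\in\Sigma_j:\operatorname{dist}(y,O)\ge2^{j-1}\}.$$

Cover $\Sigma_j'$ by at most $65^d$ balls of radius $2^{j-4}$ centered in $\Sigma_j'$. None of them is heavy, by (11). Hence $\mu(\Sigma_j')\le h$. Note also that $B\cap\Sigma_j\subseteq\Sigma_j'$.

Call the shell $\Sigma_j$ *clean* if $\Sigma_j'=\Sigma_j$. If it is not clean, some $o\in O$ has $2^{j-1}<\|o\|<2^{j+2}$. Thus at most $3(J-1)$ shells are not clean, and the clean shells have total measure at least

$$1/J-3Jh>7\sqrt h.$$

Restrict $j$ to a finite interval in which the clean shells still have total measure at least $7\sqrt h$. They form at most $3J$ runs of consecutive shells. Each clean shell has measure at most $h$, so every run can be cut into consecutive blocks of measure between $4h$ and $5h$, with a remainder of measure less than $4h$. The number of blocks is at least

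$$\frac{7\sqrt h-12Jh}{5h}\ge\frac1{\sqrt h}.$$

It remains to turn a block $V=\{2^a\le\|y\|<2^b\}$ into a trap. Removing its first and last shells leaves measure at least $2h$. Cover the unit sphere by at most $9^d$ sets of diameter at most $1/2$. One of the cones they generate meets the remaining annulus in a set $M$ with $\mu(M)\ge2\cdot9^{-d}h$.

Let $r$ be a median of $\|y\|$ on $M$, and put

$$Z=M\cap\{\|y\|\le r\},\qquad G=M\cap\{\|y\|\ge r\}.$$

Both sets have measure at least $9^{-d}h\ge v$. For $y\in G$ and $z\in Z$,

$$\|y-z\|\le(\|y\|-\|z\|)+\tfrac12\|z\|=\|y\|-\tfrac12\|z\|.$$

Every point of $S_{y,\|y-z\|}$ therefore has norm at least $\|z\|/2\ge2^a$ and at most $2\|y\|<2^b$. Thus $(Z,G,V)$ is a trap. ∎

*Proof of Lemma 5:* We use two standard facts [11, Ch. 2]. First, Lebesgue measure has a finite derivative with respect to $\mu$ at $\mu$-almost every $x$, so that

$$\liminf_{r\to0}\mu(S_{x,r})/r^d>0\qquad\text{for $\mu$-almost all }x. \tag{12}$$

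Second, by Besicovitch's covering theorem, if every point of a bounded set is the center of a given closed ball of radius at most one, then the set is covered by at most $C$ subfamilies of these balls, each consisting of disjoint balls.

Every ball gives a trap

$$Z=S_{x,\epsilon R},\qquad G=S_{x,(1-\epsilon)R/2},\qquad V=S_{x,R}, \tag{13}$$

because $\|y-x\|+\|y-z\|\le R$ for $y\in G$ and $z\in Z$. Call $S_{x,R}$ *regular* if $R\le1$ and

$$\mu(S_{x,r})\ge(1-\epsilon)(r/R)^d\mu(S_{x,R})>0,\qquad0<r\le R.$$

For a regular ball, the trap (13) satisfies

$$\mu(G)\ge(1-\epsilon)^{d+1}2^{-d}\mu(V),\qquad\mu(Z)\ge(1-\epsilon)\epsilon^d\mu(V).$$

If $x$ satisfies (12) and $0<r_0\le1$, then $\mu(S_{x,r})/r^d$ has a positive infimum on $(0,r_0]$. A radius at which this ratio is within a factor $(1-\epsilon)^{-1}$ of the infimum gives a regular ball. As $\mu$ is nonatomic, almost every $x$ is thus the center of regular balls of arbitrarily small measure.

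Fix a bounded set of positive measure. Let $E_j$ be the set of its points that are centers of regular balls with measure in $((1-\epsilon)^{j+1},(1-\epsilon)^j]$. Almost every point of the bounded set lies in infinitely many $E_j$, so the outer measures of the $E_j$ are not summable. For infinitely many $j$, the outer measure of $E_j$ is therefore at least $j^{-2}$. For such $j$, the covering theorem supplies disjoint regular balls, with measures in the stated range and with total measure at least $c/j^2$. The associated traps have the required properties. ∎

*Proof of Theorem 2:* Take $\mu$ from Lemma 1. By Theorem 1, only lower bounds are needed. Almost surely, $N(u)/u=1+o(1/\log u)$. Hence an inequality

$$uW_{N(u)}\ge\log u+\beta\log\log u-O(1) \tag{14}$$

implies $\Delta_{N(u)}\ge\beta-o(1)$.

First let $0\le\beta<2d-1$. Apply Lemma 2 with $\tau=0$ and $T=T_k=e^{\sqrt k}$. Arrivals in disjoint stars are independent, and $e^{-t}=T^{-1}\lambda^{-\beta}$. The probability that $F$ fails in every star is therefore at most

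$$\exp\big(-c\lambda^{2d-1-\beta}/\log^3\lambda\big),\qquad\lambda=\sqrt k.$$

This is summable in $k$. Since $T_{k+1}\le(1+1/\sqrt k)T_k$, almost surely (14) holds for all large $u$. Every $n$ equals $N(u)$ for some $u$, so $\liminf\Delta_n\ge\beta$ a.s.

Next let $2d<\beta<2d+1$, and take

$$\lambda_k=k\log^2k,\qquad T=T_k=e^{\lambda_k},\qquad\tau=2T_{k-1}.$$

The ratio $T_k/T_{k-1}$ grows faster than every power of $\lambda_k$. Almost surely, for all large $k$, the number $N(\tau)$ is less than half the number of stars supplied by Lemma 1. At least half of these stars are then empty at time $\tau$.

Let $B_k$ be the event that $F'$ occurs in at least one star at stage $k$. It is determined by the arrivals up to time $2T_k$. Its conditional probability, given the arrivals up to time $2T_{k-1}$, is almost surely eventually at least

$$1-\exp\big(-c\lambda_k^{2d-\beta}/\log^3\lambda_k\big).$$

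These numbers are not summable, because $\beta-2d<1$. By Lévy's conditional Borel–Cantelli lemma, $B_k$ occurs infinitely often a.s. Thus (14) holds along a sequence $u\to\infty$, and $\limsup\Delta_n\ge\beta$ a.s.

Letting $\beta$ increase to $2d-1$ in the first argument and to $2d+1$ in the second finishes the proof. ∎

*Proof of Theorem 3:* Whenever the sum in (9) is at least $3\log n$, the right side of (9) is at most $en^{-5/2}$, and the Borel–Cantelli lemma applies. Each of the lower bounds will be obtained in this way.

Apply Lemma 4 with $h=\log n/(11n)$. The sum in (9) is at least

$$\frac{65^{-d}nh}{8\sqrt h}\,e^{-5nh}=c\,n^{1/22}\sqrt{\log n}.$$

Hence $W_n\ge65^{-d}\log n/(11n)$ for all large $n$, a.s. This is (7) for $d\ge2$.

For $d=1$, fix $0<\epsilon<1/2$ and put $v=(1-\epsilon)\log n/n$. Using quantiles, find at least $1/v-3$ disjoint bounded open intervals of measure $v$. Let $V=(a,b)$ be one of them, with midpoint $s$. By symmetry, assume that $\mu((a,s])\ge v/2$. Choose $a'$ with $\mu((a,a'])=\epsilon v$. Then $Z=(a,a']$, $G=[a',s]$ and $V$ form a trap with $\mu(G)\ge(1/2-\epsilon)v$. The sum in (9) is at least $\epsilon(1-3v)n^\epsilon$. Letting $\epsilon\to0$ gives (7) with $c_1=1/2$.

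For (8), take $j$ as in Lemma 5, and let $n=n(j)$ be the largest integer with

$$(1-\epsilon)^j\le(1-\epsilon)\log n/n.$$

The ratio of the two sides tends to one, and $j=O(\log n)$. The sum in (9) is at least $cn^\epsilon/j^2$. Therefore

$$\limsup_{n\to\infty}nW_n/\log n\ge(1-\epsilon)^{d+3}2^{-d}\qquad\text{a.s.},$$

and (8) follows.

Finally, let $\mu$ have a density $f$ proportional to $e^{-\|x\|}$, and fix $0<\epsilon<2^{-d}$. Choose a cube on which $f_0/(1+\epsilon)\le f\le f_0$ for some constant $f_0$. Pack a fixed fraction of this cube with disjoint balls of volume $(1-\epsilon)\log n/(nf_0)$, and use the traps (13). They have

$$\mu(G)\ge\frac{(1-\epsilon)^{d+1}}{1+\epsilon}\,2^{-d}\,\frac{\log n}n,$$

and the sum in (9) is at least $cn^\epsilon$. Letting $\epsilon\to0$ shows that $\liminf nW_n/\log n\ge2^{-d}$ a.s.

For the reverse bound, partition $\mathbb R^d\setminus\{0\}$ into $\gamma$ cones with nonempty interiors, so narrow that the angle between two vectors of the same cone has cosine at least $1/(1+\epsilon)$. Let $n_k$ and $m=n_k-1$ be as in the proof of Theorem 1, and put $\lambda=\log n_k$.

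For $i\le n_{k+1}$, translate the cones to $X_i$ and consider the first $m$ other sample points. In each cone, keep the points that are closer to $X_i$ than all of these sample points in that cone. Let $U_{ik}$ be the union of the resulting sectors. For $n\in[n_k,n_{k+1}]$ and $i\le n$, the cell $A_{in}$ extends in each sector to at most $(1+\epsilon)/2$ times the radius of that sector, by the argument for (5).

Inequality (4), with $p=\gamma$, applies to $U_{ik}$ conditionally on $X_i$. Also,

$$P\{\|X_i\|>\lambda-2\log\lambda\}\le C\lambda^{d+1}/n_k.$$

Hence, outside an event of probability $O(\lambda^{\gamma+d}e^{-\epsilon\lambda})$, the following hold for all $i\le n_{k+1}$:

$$m\mu(U_{ik})\le(1+\epsilon)\lambda, \tag{15}$$

$$m\mu(U_{ik})\le\epsilon\lambda\qquad\text{if }\|X_i\|>\lambda-2\log\lambda. \tag{16}$$

The exceptional probabilities are summable, since $\lambda\sim\sqrt k$.

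For the nuclei covered by (16), $m\mu(A_{in})\le\epsilon\lambda<2^{-d}\lambda$. For the others, $f(X_i)\ge c\lambda^2/n_k$. A sector of radius at least $\epsilon$ at such a nucleus would have measure at least $c\lambda^2/n_k$, contrary to (15) for large $k$. Thus $U_{ik}\subseteq S_{X_i,\epsilon}$, and on this ball $f$ varies by a factor of at most $e^{2\epsilon}$. It follows that

$$\mu(A_{in})\le e^{2\epsilon}\Big(\frac{1+\epsilon}2\Big)^d\mu(U_{ik})\le e^{2\epsilon}(1+\epsilon)^{d+1}2^{-d}\,\frac\lambda m.$$

Since $n/m\to1$ and $\lambda/\log n\to1$, letting $\epsilon\to0$ gives $\limsup nW_n/\log n\le2^{-d}$ a.s. ∎

## References

[1] P. Deheuvels and L. Devroye, "Strong laws for the maximal $k$-spacing when $k\le c\log n$," *Z. Wahrsch. Verw. Gebiete*, vol. 66, pp. 315–334, 1984.

[2] L. Devroye, "On the inequality of Cover and Hart in nearest neighbor discrimination," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-3, pp. 75–78, 1981.

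[3] L. Devroye, "Laws of the iterated logarithm for order statistics of uniform spacings," *Ann. Probab.*, vol. 9, pp. 860–867, 1981.

[4] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, "On the measure of Voronoi cells," *J. Appl. Probab.*, vol. 54, pp. 394–408, 2017.

[5] J. Fritz, "Distribution-free exponential error bound for nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-21, pp. 552–557, 1975.

[6] I. Gibbs and L. Chen, "Asymptotic properties of random Voronoi cells with arbitrary underlying density," *Adv. Appl. Probab.*, vol. 52, pp. 655–680, 2020.

[7] L. Györfi, N. Henze, and H. Walk, "The limit distribution of the maximum probability nearest-neighbour ball," *J. Appl. Probab.*, vol. 56, pp. 574–589, 2019.

[8] S. Har-Peled, "The prophet and the Voronoi diagram," arXiv:2604.23021, 2026.

[9] A. J. Hu, A. Green, and R. J. Tibshirani, "The Voronoigram: Minimax estimation of bounded variation functions from scattered data," arXiv:2212.14514, 2022.

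[10] D. Hug, M. Reitzner, and R. Schneider, "Large Poisson–Voronoi cells and Crofton cells," *Adv. Appl. Probab.*, vol. 36, pp. 667–690, 2004.

[11] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge: Cambridge Univ. Press, 1995.

[12] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proc. Glasgow Math. Assoc.*, vol. 2, pp. 139–144, 1955.

[13] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–645, 1977.

[14] T. J. Wagner, "Convergence of the nearest neighbor rule," *IEEE Trans. Inform. Theory*, vol. IT-17, pp. 566–571, 1971.
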